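\documentclass{amsproc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Res}{Res}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Schur measures and randomised saddle points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The equilibrium measure of a Schur measure is given by the height of a saddle point of a harmonic function. We show that adding a Gaussian free field to this function makes the rule exact: for a Schur measure with finitely many parameters, the number of particles to the right of a given site has the law of the randomised saddle height, defined through level lines. We deduce estimates that hold for every Schur measure, with absolute constants and no regularity assumption. The expected number of particles to the right of any site differs from its equilibrium value by a bounded amount. The fluctuation at each site is an explicit Gaussian variable plus an error with uniformly decaying tails. The largest deviation over all sites obeys a logarithmic bound with the optimal constant $1/\pi$. In particular, the one-point functions of the Charlier, Krawtchouk and (integer parameter) Meixner ensembles are within $C/N$ of their equilibrium measures, uniformly in the parameters.
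\end{abstract}

\maketitle

\section{Introduction and definitions}

A Schur measure~\cite{Ok} is a probability measure on integer partitions of the form
\be
\PP(\lambda)\propto s_\lambda(\rho)\,s_\lambda(\tilde\rho),
\ee
where $\rho=(\alpha;\beta;\theta)$ is the specialisation of the Schur functions determined by
\be
\Phi_\rho(z)=\sum_{n\ge0}s_{(n)}(\rho)z^n=e^{\theta z}\prod_{i}\frac{1+\beta_iz}{1-\alpha_iz},
\ee
and likewise $\tilde\rho=(\tilde\alpha;\tilde\beta;\tilde\theta)$. The parameters are nonnegative and summable. The weights can be normalised when $\alpha_i\tilde\alpha_j<1$ and $\beta_i\tilde\beta_j<1$ for all $i,j$, which we always assume. We call the measure \emph{finite} if $\theta=\tilde\theta=0$ and only finitely many parameters are nonzero. Schur measures include the Poissonised Plancherel measure, the classical discrete orthogonal polynomial ensembles of Section~\ref{sec:classical}, and the partitions associated with geometric last passage percolation with arbitrary row and column rates~\cite{J1,J2}.

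We view the points $\lambda_i-i$ as particles on $\Z$ and study the \emph{counting function}
\be
h(x)=\#\{i\ge1:\lambda_i-i\ge x\},\qquad x\in\Z.
\ee
Repeating each $\alpha$ and $\beta$ parameter of both specialisations $L$ times, and multiplying $\theta,\tilde\theta$ by $L$, gives a Schur measure with counting function $h^{(L)}$. The limit
\be\label{eq:hh}
\hh(x)=\lim_{L\to\infty}L^{-1}\EE\, h^{(L)}(Lx)
\ee
is the mass that the \emph{equilibrium measure} gives to $[x,\infty)$. It is usually computed~\cite{OR} by steepest descent for the action
\be\label{eq:action}
S_x(z)=\log\Phi_\rho(z)-\log\Phi_{\tilde\rho}(1/z)-x\log z
\ee
on the upper half-plane $\HH$, with the principal logarithm of each factor. When $S_x$ has a critical point $z_c\in\HH$, the number $\hh(x)$ is the height of this saddle point for the harmonic function $u_x=\pi^{-1}\im S_x$.

A great deal is known about how counting functions approach equilibrium. For the Gaussian and Laguerre unitary ensembles, G\"otze and Tikhomirov~\cite{GT} showed that the mean spectral distribution converges at rate $1/N$. Gaussian fluctuations with logarithmic variance were proved for the GUE in~\cite{Gus} and for the Plancherel measure in~\cite{BS}. Claeys, Fahs, Lambert and Webb~\cite{CFLW} found the largest deviation in one-cut regular unitary ensembles. For asymptotics of broad classes of discrete models, see~\cite{BKMM,GP,BGG,Huang}. These works treat either a particular ensemble or a sequence of models under regularity assumptions, on which the constants depend. They do not give bounds for a single Schur measure with arbitrary parameters, which may be spread over many scales.

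Cohen, Cunden and O'Connell~\cite{CCO} found a relation of a different kind. If the number of particles in the Charlier ensemble is made Poisson, its normalised factorial moments become \emph{exactly} the moments of the equilibrium measure. They obtained a related identity for the Meixner ensemble with $\gamma=1$, and asked whether other Meixner ensembles and the Krawtchouk ensemble admit such a randomisation.

Here we keep the ensemble fixed and randomise the equilibrium problem instead. This works for every finite Schur measure, and it gives the whole law of $h(x)$. Let $\Gamma$ be the Gaussian free field on $\HH$ with covariance
\be\label{eq:gff}
\frac1{\pi^2}\log\left|\frac{z-\bar w}{z-w}\right|.
\ee
Theorem~\ref{thm:exact} states that, for each $x$,
\be\label{eq:slogan}
h(x)\ \overset{\mathrm{law}}{=}\ \text{the height of the saddle of }u_x+\Gamma,
\ee
where the right side is an integer defined by the level lines of the field.

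From~\eqref{eq:slogan} we obtain a comparison with equilibrium for \emph{all} Schur measures, finite or not (Theorem~\ref{thm:main}). Put $R(x)=|S_x''(z_c)|(\im z_c)^2$, and $R(x)=0$ if there is no critical point in $\HH$ or $S_x$ is constant. Then, for each $x$, on a suitable probability space,
\be
h(x)=\hh(x)+\xi+\text{error},\qquad \xi\sim\mathcal N\Big(0,\frac{\log(1+R(x))}{2\pi^2}\Big),
\ee
and the tails of the error are bounded independently of $\rho$, $\tilde\rho$ and $x$. In particular $|\EE h(x)-\hh(x)|$ is at most an absolute constant.

Connection probabilities for level lines were computed by Kenyon and Wilson~\cite{KW}, Peltola and Wu~\cite{PW} and Liu and Wu~\cite{LW}, and for general jumps by Karrila, Peltola and Schoug~\cite{KPS}. The martingale method of Section~\ref{sec:random} is the one used in~\cite{PW,LW}. What we add is the identification with Schur measures and the uniform estimates.

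Section~\ref{sec:moments} expresses the binomial moments of $h(x)$ in a conformally invariant form. Section~\ref{sec:random} proves~\eqref{eq:slogan}, and Section~\ref{sec:gauss} estimates the randomised saddle height. Section~\ref{sec:eq} returns to equilibrium measures and gives the applications. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

\section{Moment formulae for Schur measures}\label{sec:moments}

\subsection{Landscapes}
We regard $\partial\HH=\R\cup\{\infty\}$ as a circle, oriented from left to right. A \emph{landscape} is a bounded harmonic function $u$ on $\HH$, with four marked boundary points $B_1,T_1,B_2,T_2$ in this cyclic order, such that:
\begin{enumerate}
\item[(a)] the boundary values of $u$ are integers and have finitely many jumps, none at a marked point;
\item[(b)] they are nondecreasing from $B_1$ to $T_1$ and from $B_2$ to $T_2$, and nonincreasing on the other two arcs.
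\end{enumerate}
We write $b_j=u(B_j)$, $t_j=u(T_j)$, $b=\max(b_1,b_2)$ and $t=\min(t_1,t_2)$, so that $b\le t$.

Split the jumps into unit jumps $x_1,x_2,\dots$, with sign $\epsilon_j=1$ for a step up and $\epsilon_j=-1$ for a step down. They form four multisets $Z_1,P_1,Z_2,P_2$, named so that the cyclic order is
\[
Z_1,\ B_1,\ P_1,\ T_1,\ Z_2,\ B_2,\ P_2,\ T_2 .
\]
Let $S$ be holomorphic on $\HH$ with $\im S=\pi u$. Then $\phi=e^S$ is a real rational function with zeros $Z_1\cup Z_2$ and poles $P_1\cup P_2$. For $i,j\in\{1,2\}$ define
\be\label{eq:G}
G_{ij}(\tau)=\sum_{n\ge0}\frac{(\tau-1)^n}{(n!)^2}\oint\!\cdots\!\oint\Big(\det_{1\le k,l\le n}\frac1{z_k-w_l}\Big)^2\prod_{k=1}^n\frac{\phi(z_k)}{\phi(w_k)}\frac{\de z_k\,\de w_k}{(2\pi\ii)^2}.
\ee
The $w_k$ run anticlockwise around $Z_i$ and the $z_k$ clockwise around $P_j$, on contours that bound disjoint discs of the Riemann sphere containing no other jumps. The expression is M\"obius invariant. Its coefficients depend analytically on the unit jumps as long as the four groups stay apart.

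\begin{lem}\label{lem:det}
For every landscape,
\be\label{eq:D}
D_u(\tau):=\tau^{b_1}G_{11}(\tau)=\tau^{b_2}G_{22}(\tau)=\tau^{t_2}G_{12}(1/\tau)=\tau^{t_1}G_{21}(1/\tau).
\ee
In particular $D_u$ contains only the powers $\tau^b,\dots,\tau^t$. If all jumps are finite and $x_1$ is distinct from the other unit jumps, then
\be\label{eq:pde}
2\partial_1^2D_u+\sum_{j\ne1}\Big(\frac{2\epsilon_1\epsilon_j}{x_1-x_j}\partial_1+\frac{2}{x_j-x_1}\partial_j\Big)D_u=0,\qquad \partial_j=\partial/\partial x_j .
\ee
\end{lem}

\begin{proof}
By continuity we may take the unit jumps to be finite and distinct. Let $M$ be the Cauchy matrix $M_{ap}=1/(a-p)$, with rows indexed by the zeros and columns by the poles. Summing the residues of $\phi(z)/((z-a)(z-a'))$ shows that
\[
(M^{-1})_{pa}=-\frac{\Res_p\phi}{\phi'(a)(a-p)} .
\]
Evaluating~\eqref{eq:G} by residues therefore gives
\be\label{eq:minors}
G_{ij}(\tau)=\sum_{\substack{I\subset Z_i,\ J\subset P_j\\|I|=|J|}}(\tau-1)^{|I|}\det M_{I,J}\,\det (M^{-1})_{J,I}=\frac{\det M^{ij}(\tau)}{\det M},
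\ee
where $M^{ij}(\tau)$ is $M$ with the block $Z_i\times P_j$ multiplied by $\tau$. If a bijection from zeros to poles sends $n_{ij}$ elements of $Z_i$ into $P_j$, then
\[
b_1+n_{11}=b_2+n_{22}=t_2-n_{12}=t_1-n_{21}.
\]
Expanding the determinants over bijections proves~\eqref{eq:D}.

For any signs $\epsilon$ let $\mathcal U_\epsilon=\prod_{i<j}|x_i-x_j|^{\epsilon_i\epsilon_j/2}$, as in~\cite{PW}. Direct differentiation gives
\be\label{eq:bpz}
\Big(2\partial_1^2+\sum_{j\neq1}\frac2{x_j-x_1}\partial_j\Big)\mathcal U_\epsilon=\frac12\sum_{j\ne1}\frac{\mathcal U_\epsilon}{(x_j-x_1)^2}.
\ee
The potential on the right does not involve $\epsilon$, so every ratio $\mathcal U_{\epsilon'}/\mathcal U_\epsilon$ satisfies~\eqref{eq:pde}. By Jacobi's identity and Cauchy's determinant formula, the product of minors in~\eqref{eq:minors} equals
\[
\pm\frac{\det M_{I,J}\det M_{I^c,J^c}}{\det M}=\pm\frac{\mathcal U_{\epsilon'}}{\mathcal U_\epsilon},
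\]
where $\epsilon'$ is $\epsilon$ with the signs on $I\cup J$ reversed.
\end{proof}

\subsection{The landscape of a Schur measure}
For a finite Schur measure and $y>0$, the boundary values of $u_x$ are
\begin{align*}
u_x(y)&=\#\{i:\tilde\alpha_i>y\}+\#\{i:\alpha_i>1/y\},\\
u_x(-y)&=\#\{i:\tilde\beta_i>y\}+\#\{i:\beta_i>1/y\}-x .
\end{align*}
Thus $u_x$ is a landscape. We take $B_1>0$ with $b_1=0$, and $B_2<0$ with $b_2=-x$. The points $T_1$ and $T_2$ are next to $\infty$ and $0$ respectively, on the side where $u_x$ is larger.

\begin{prop}\label{prop:schur}
For a finite Schur measure, $\EE\,\tau^{h(x)}=D_{u_x}(\tau)$. Conversely, every landscape has the form $u_x$ for some finite Schur measure, up to an automorphism of $\HH$ and an additive integer. Hence the coefficients of $D_u$ always form a probability distribution.
\end{prop}

\begin{proof}
Suppose first that there are radii with $\tilde\alpha_i,\tilde\beta_i<r_1<r_2<1/\alpha_i,1/\beta_i$ for all $i$. By Okounkov's theorem~\cite{Ok}, the particles form a determinantal process with kernel
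\[
K(y,y')=\oint_{|z|=r_2}\oint_{|w|=r_1}\frac{F(z)}{F(w)}\frac{w^{y'}}{z^{y+1}}\frac{\de w\,\de z}{(2\pi\ii)^2(z-w)},\qquad F(z)=\frac{\Phi_\rho(z)}{\Phi_{\tilde\rho}(1/z)} .
\]
In $\EE\binom{h(x)}n=\frac1{n!}\sum_{y_1,\dots,y_n\ge x}\det K(y_k,y_l)$, sum the geometric series and antisymmetrise in the $w$ variables. The result is the coefficient of $(\tau-1)^n$ in~\eqref{eq:G}, with $\phi(z)=F(z)z^{-x}$ and the two circles as contours. The only zeros of $\phi$ inside the small circle are $Z_1$, and the only poles outside the large circle are $P_1$. So $\EE\,\tau^{h(x)}=G_{11}(\tau)$.

In general, multiply the parameters of $\tilde\rho$ by $r\in(0,1]$. The identity holds for small $r$, and both sides are real analytic on $(0,1]$.

For the converse, send $T_2$ to $0$ and $T_1$ to $\infty$. Let the numbers $\tilde\alpha_i$, $1/\alpha_i$, $-1/\beta_i$ and $-\tilde\beta_i$ be the elements of $Z_1$, $P_1$, $Z_2$ and $P_2$ respectively, and put $x=b_1-b_2$. Then $u-b_1=u_x$.
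\end{proof}

\section{Randomised saddle heights}\label{sec:random}

The \emph{saddle height} of a landscape is its mountain pass value
\be
m(u)=\inf_{\gamma}\,\sup_{\gamma}u\in[b,t],
\ee
where $\gamma$ ranges over curves in $\HH$ from $B_1$ to $B_2$. The field $u+\Gamma$ is not a function, so we define its saddle height through level lines.

We use three standard facts, due to Schramm and Sheffield~\cite{SS} and Wang and Wu~\cite[Theorems 1.1.1--1.1.4]{WW}; see also~\cite{ASW,LW,KPS}. With the normalisation~\eqref{eq:gff}, the height gap across a level line is $1$. Let $u$ have integer, piecewise constant boundary values, and let $x_1$ be a unit jump from $k-1$ up to $k$.
\begin{enumerate}
\item[(L1)] The level line of $u+\Gamma$ at height $k-\frac12$ started from $x_1$ is a simple curve determined by $\Gamma$, in a conformally invariant way. It meets $\partial\HH$ only at its endpoints, and it ends at a unit jump from $k$ down to $k-1$. If all jumps are finite, their images under its Loewner maps evolve by
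\be\label{eq:sle}
\de x_1=2\,\de W_s+\sum_{j\ne1}\frac{2\epsilon_j}{x_1-x_j}\de s,\qquad \de x_j=\frac{2\,\de s}{x_j-x_1}\quad(j\neq1),
\ee
where $W$ is a standard Brownian motion.
\item[(L2)] Level lines at different half-integer heights are disjoint in $\HH$, and are ordered like those of a smooth function.
\item[(L3)] Given a finite union $A$ of such lines, $u+\Gamma=U+\Gamma^A$ as distributions on $\HH$. Here $\Gamma^A$ is a zero boundary free field on $\HH\setminus A$. The function $U$ is bounded and harmonic on $\HH\setminus A$, with boundary values $u$ on $\partial\HH$, and $k-1$ and $k$ on the two sides of a line of height $k-\frac12$.
\end{enumerate}

Now let $u$ be a landscape. For each integer $k$ with $b<k\le t$, each of the four groups contains exactly one unit jump between $k-1$ and $k$. Let $\eta_k$ be the level line started from the one in $P_1$. If $\eta_k$ ends in $Z_1$, it separates $B_1$ from $B_2$. Otherwise it ends in $Z_2$ and separates $T_1$ from $T_2$, and by (L2) so does $\eta_{k+1}$. We define the \emph{randomised saddle height} as
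\be
H(u)=b+\#\{k:\eta_k\text{ ends in }Z_1\},
\ee
so that $H(u)\ge k$ exactly when $\eta_k$ ends in $Z_1$. Without the field, the same recipe gives $m(u)$ rounded to a nearest integer.

\begin{thm}\label{thm:exact}
For every landscape, $\EE\,\tau^{H(u)}=D_u(\tau)$. In particular, for every finite Schur measure and every $x\in\Z$, the variable $h(x)$ has the same law as $H(u_x)$.
\end{thm}

\begin{proof}
Fix $b<k\le t$, and let $p_k(u)$ be the sum of the coefficients of $\tau^j$, $j\ge k$, in $D_u$. We must show that $\eta_k$ ends in $Z_1$ with probability $p_k(u)$.

Send $B_2$ to $\infty$ and run the Loewner evolution of $\eta_k$ up to its terminal time $s_*$. For $s<s_*$ the evolved jumps define a landscape $u^s$, with the same values $b_j,t_j$. For $0<s<s_*$ the point $x_1$ is distinct from the others. By~\eqref{eq:pde} and~\eqref{eq:sle}, $p_k(u^s)$ is a local martingale on this interval. It is continuous at $s=0$, and lies in $[0,1]$ by Proposition~\ref{prop:schur}. Hence
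\[
p_k(u)=\EE\lim_{s\uparrow s_*}p_k(u^s).
\]

Suppose that $\eta_k$ ends in $Z_1$. As $s\uparrow s_*$, the jumps that it cuts off, which belong to $Z_1\cup P_1$, collapse to a point. After cancelling zeros against poles there, we obtain a landscape $u^{s_*}$ in which the image of the outer side of $\eta_k$ plays the role of $B_1$. Thus $b_1$ has been replaced by $k$. The groups $Z_2$ and $P_2$ stay away from the collision, so the formula $D_u=\tau^{b_2}G_{22}$ shows that $D_{u^s}\to D_{u^{s_*}}$. The limit contains only powers $\tau^j$ with $j\ge k$. Therefore $p_k(u^s)\to1$.

Suppose instead that $\eta_k$ ends in $Z_2$. Now the collision involves $P_1\cup Z_2$, and in the limit $t_1$ is replaced by $k-1$. The formula $D_u(\tau)=\tau^{t_2}G_{12}(1/\tau)$ gives convergence, and the limit contains only powers $\tau^j$ with $j\le k-1$. Therefore $p_k(u^s)\to0$.
\end{proof}

\begin{rem}
Take $\PP(\lambda)\propto q^{|\lambda|}s_\lambda(1^N)^2$, the Meixner ensemble with $\gamma=1$, and $x=0$. The landscape has boundary values $0,N,0,N$, with jumps at $0,1,1/q,\infty$, and $h(0)$ is the side of the Durfee square of $\lambda$. Removing an $N\times N$ square from $\lambda$ shows that $\PP(H=N)=q^{N^2}$. For $N=1$ and $N=2$ these are the crossing probabilities $q$ and $q^4$ of~\cite{PW} and~\cite{LW}.
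\end{rem}

\section{Gaussian approximation}\label{sec:gauss}

For a landscape $u$ we put $R(u)=|S''(z_c)|(\im z_c)^2$ if $S$ is non-constant and has a critical point $z_c\in\HH$, and $R(u)=0$ otherwise. Lemma~\ref{lem:geom} shows that $z_c$ is unique.

\begin{thm}\label{thm:gauss}
For every landscape, $H(u)$ can be coupled with a centred Gaussian variable $\xi$ of variance $(2\pi^2)^{-1}\log(1+R(u))$ so that
\be\label{eq:tail}
\PP\big(|H(u)-m(u)-\xi|>r\big)\le C\exp\Big(-\frac{c\,r^2}{\log(2+r)}\Big),\qquad r\ge0.
\ee
\end{thm}

The variable $\xi$ is essentially an average of $\Gamma$ near the saddle point. We need two deterministic lemmas. The first puts every saddle into the same normal form.

\subsection{Two lemmas}

\begin{lem}\label{lem:geom}
Let $u$ be a landscape and $m=m(u)$.
\begin{enumerate}
\item[(a)] We have $m=\sup_\gamma\inf_\gamma u$, over curves in $\HH$ from $T_1$ to $T_2$. If $m\notin\Z$, then $S$ has a critical point in $\HH$.
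\item[(b)] Suppose that $S$ is non-constant and has a critical point $z_c\in\HH$. Then $z_c$ is simple and unique, and $u(z_c)=m$. The function $f=\sqrt{(S-S(z_c))/\pi}$ maps $\HH$ conformally onto a domain $\Omega$ with conformal radius $\sqrt{2R/\pi}$ at $0$. The preimages of the four open quadrants are connected, and each adjoins one of the four marked points. Moreover $R\le8\pi(m-b)$.
\item[(c)] If $u^*$ is a landscape with $|u-u^*|\le1$, then $|\log(1+R(u))-\log(1+R(u^*))|\le C$.
\end{enumerate}
\end{lem}

\begin{proof}
Call a level $y$ regular if it is neither an integer nor a critical value of $u$. A regular level set is a union of disjoint arcs, with no loops by the maximum principle. Exactly one arc ends at each jump across $y$. Along an arc $\re S$ is strictly monotone, so the arc joins a zero of $\phi$ to a pole. There are at most four such jumps, hence at most two arcs.

(a) For regular $y\in(b,t)$, the two arcs cut off either $B_1$ and $B_2$, or $T_1$ and $T_2$. Accordingly, either $T_1,T_2$ are joined in $\{u>y\}$, or $B_1,B_2$ are joined in $\{u<y\}$. For $y\notin[b,t]$, one of these alternatives is obtained by following the boundary. Curves of the two kinds must cross, and the formula for $m$ follows.

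Suppose that $j<m<j+1$ for an integer $j$, and that there is no critical point. Then $\phi$ is a covering map from $\{j<u<j+1\}$ onto a half-plane. The same alternative then holds for all $y\in(j,j+1)$, which is a contradiction.

(b) The count of arcs and the open mapping theorem show that $S$ takes each value at most twice, with multiplicity. So $S-S(z_c)$ has a double zero and no other, and $f$ is holomorphic. Put $y_0=u(z_c)$, so that $u=y_0+\im f^2$.

The set $\{u>y_0\}$ is the disjoint union of the preimages of the first and third quadrants, which are nonempty. By the maximum principle, each of its components adjoins a boundary interval where $u>y_0$. By monotonicity it then adjoins $T_1$ or $T_2$. Hence both preimages are connected, and they adjoin one $T_j$ each. The same holds for the other two quadrants and $B_1,B_2$. Joining opposite marked points through $z_c$ gives $m=y_0$.

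In each of the four preimages a regular level has at most two endpoints, so it is a single arc, on which $S$ is injective. Since $f$ is an open map, it is injective on $\HH$. Therefore $S'=2\pi ff'$ vanishes only at $z_c$, and the conformal radius is $2|f'(z_c)|\im z_c=\sqrt{2R/\pi}$.

In the preimage adjoining $B_j$ we have $u>b_j$. So $\Omega$ omits a point of modulus $\sqrt{m-b_j}$, and Koebe's theorem gives $R\le8\pi(m-b_j)$.

(c) By symmetry it suffices to show that $R(u^*)$ is comparable to $R(u)$ when the latter is large. By Koebe's theorem, the distance $d$ from $0$ to $\partial\Omega$ is comparable to $\sqrt{R(u)}$. In the coordinate $\zeta=f(z)$ we have $S^*=\pi\zeta^2+g(\zeta)$ with $\im g$ within $\pi$ of a constant. Thus $|g'|\le C/d$ and $|g''|\le C/d^2$ for $|\zeta|\le d/2$. By Rouch\'e's theorem $S^*$ has a critical point with $|\zeta|\le C/d$. There its second derivative is $2\pi+O(d^{-2})$, and the conformal radius of $\Omega$ is comparable to $d$.
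\end{proof}

The second lemma will show that a level line can pass through a region only if its height is close to the local average of the field. Below, $D$ is the unit disc or its upper half, and $\|g\|=\|\Delta^{-1}g\|_{L^2(D)}$, where $\Delta$ is the Dirichlet Laplacian.

We use Beurling's estimate~\cite[Section 3.8]{Law}. Start Brownian motion at the centre of a disc of radius $r$. If a curve comes within $\varepsilon r$ of the centre and leaves the disc, then the motion exits the disc without hitting the curve with probability at most $C\sqrt\varepsilon$.

\begin{lem}\label{lem:local}
Let $A\subset D$ be relatively closed and meet $\{|y|<1/4\}$. Suppose that each point of $A$ is joined to the unit circle by a curve in $A$. Let $v$ be bounded on $D$ and harmonic off $A$, with $|v|\le 1$ and $\limsup|v|\le1$ at every point of $A$. Let $a\in\R$, and if $D$ is the half-disc, suppose that $v$ has boundary value $a$ on the diameter. Then
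\[
|a|\le C(1+\|v-a\|).
\]
\end{lem}

\begin{proof}
Put $E=1+|a|+\|v-a\|$. If the disc $B(y,r)$ lies in $D$, let $v_r(y)$ be the average of $v$ against a fixed smooth radial density, scaled to this disc. Then
\be\label{eq:avg}
|v_r(y)-a|\le Cr^{-3}\|v-a\|.
\ee

We first bound $v$, by the weighted supremum device familiar from interior elliptic estimates. Choose $y$ at which $(1-|y|)^3|v(y)|$ is at least half of its supremum, and put $d=1-|y|$. Then $|v|\le16|v(y)|$ on $D\cap B(y,d/2)$. If $y$ is within $\varepsilon d$ of $A$, or of the diameter in the half-disc case, Beurling's estimate gives
\[
|v(y)|\le1+|a|+C\sqrt\varepsilon\,|v(y)|.
\]
Otherwise $v(y)=v_{\varepsilon d}(y)$, and~\eqref{eq:avg} applies. Fixing $\varepsilon$ small, we find in both cases that $d^3|v(y)|\le CE$. Hence $|v|\le CE$ on $D\cap\{|y|<3/4\}$.

Next we find a disc in $D$, with radius bounded below by an absolute constant, on which $|v|\le1+E/2$. Let $\delta>0$ be small. Suppose first that $A$ has a point $y$ with $|y|\le1/2$ at distance at least $\delta$ from $\partial D$. Then Beurling's estimate gives $|v|\le1+C\sqrt{r/\delta}\,E$ on $B(y,r)$.

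If there is no such point, then $D$ is the half-disc, and $A$ contains an arc in $\{\im y<\delta\}$ from $|y|=1/4$ to $|y|=1/2$. This arc crosses the square
\[
\{|\re y-y_0|<1/10,\ 0<\im y<1/5\}
\]
from left to right, where $y_0$ is $3/8$ or $-3/8$. Brownian motion started in $B(y_0+3\ii\delta,\delta)$ leaves the square through its bottom side with probability at least $1-C\delta$, and must hit the arc first. So $|v|\le1+C\delta E$ on this disc.

Fixing $\delta$, and then $r$, gives the required disc. By~\eqref{eq:avg} we obtain $|a|\le1+E/2+C\|v-a\|$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}
In Steps 1--3 we assume that $m=m(u)\in\Z+\frac12$. We transport $u$, $\Gamma$ and the level lines to the domain $\Omega$ of Lemma~\ref{lem:geom}, where
\[
u=m+\im\sigma,\qquad\sigma=\zeta^2.
\]
On $\partial\Omega$ we have $\im\sigma\in\Z+\frac12$, so $\Omega$ contains the disc $|\sigma|<1/2$.

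\smallskip\noindent\emph{Step 1: a valley and a ridge.}
The part of $\Omega$ in the quadrant adjoining $B_1$ is mapped by $\sigma$ onto a domain $Q$ in the lower half-plane. Off the real axis, $\partial Q$ consists of the images of the intervals on which $u$ is constant. These are horizontal lines or half-lines at half-integer heights, because $\re S$ is infinite at both ends of such an interval.

Let $-n<0$ be the greatest height at which one of them meets $\{|\re\sigma|\le1\}$. Then $Q$ contains the two sets
\[
\{|\re\sigma|<1,\ -n<\im\sigma<0\}\quad\text{and}\quad\{-n<\im\sigma<-n+\tfrac12\}.
\]
Also $\partial Q$ contains the horizontal segment of length $2$ centred at $p$, where $p$ is one of the points $\pm2-\ii n$. Consider the polygonal path through $0$, $-\ii(n-\frac14)$, $p+\frac\ii4$ and $p$. Together with the corresponding path for $B_2$, it forms a crosscut of $\Omega$, which we call the \emph{valley}. The same construction for $T_1,T_2$ gives the \emph{ridge}.

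We cover both crosscuts by conformal charts $\psi_i:D_i\to\Omega$ of three types.
\begin{itemize}
\item The central chart is $\psi_0(y)=y/2$, on the unit disc.
\item At each of the four endpoints there is a half-disc chart, given by $\sigma=p\pm y/4$. Its diameter corresponds to a boundary interval on which $u$ is constant.
\item The other charts are discs of radius $1/100$ in the coordinate $\sigma$. They are centred on the crosscuts, outside $\{|\sigma|<1/64\}$ and at distance at least $1/16$ from the endpoints.
\end{itemize}
Let $u_i$ be the value of $u$ at $\psi_i(0)$ and put $d_i=|u_i-m|$. Then $u_i=m-d_i$ along the valley, $u_i=m+d_i$ along the ridge, and $|u-u_i|\le1$ in chart $i$. We choose the centres so that the \emph{cores} $\psi_i(D_i\cap\{|y|<1/4\})$ cover both crosscuts, and at most $C$ of the numbers $d_i$ lie in any unit interval.

\smallskip\noindent\emph{Step 2: Gaussian estimates.}
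For a disc chart, let $\langle g\rangle_i$ be the average of $g\circ\psi_i$ against a fixed smooth radial density supported in $D_i$. For a half-disc chart put $\langle g\rangle_i=0$. Let $N_i(g)=\|g\circ\psi_i-\langle g\rangle_i\|$.

For $g\in C_c^\infty(\Omega)$ with $\int|\nabla g|^2\le1$, we claim that:
\begin{enumerate}
\item[(i)] $\|g\circ\psi_i-\langle g\rangle_i\|_{L^2(D_i)}\le C$;
\item[(ii)] $|\langle g\rangle_i|\le C$, if $g\circ\psi_i$ vanishes on a curve of diameter at least $1/2$;
\item[(iii)] $|\langle g\rangle_i-\langle g\rangle_0|^2\le C\log(2+d_i)$.
\end{enumerate}
The first two are Poincar\'e inequalities, since the Dirichlet integral is conformally invariant and $g\circ\psi_i$ vanishes on the diameter of a half-disc. For (iii) in a disc chart, the averaging measure has density at most $C(1+d_i)$ in the $\zeta$-plane, and is supported in $|\zeta|^2\le C(1+d_i)$. So the difference of the two averaging measures has logarithmic energy at most $C\log(2+d_i)$, which gives (iii). For a half-disc chart, apply this to a fixed disc inside it and use (i).

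The standard deviation of a linear functional of a zero boundary free field on an open set $O\subset\Omega$ is a constant times the supremum of that functional over such $g$ supported in $O$. Expand $N_i$ in eigenfunctions of $\Delta$, and recall that $\Delta^{-1}$ is Hilbert--Schmidt. Then (i) gives $\EE N_i^2\le C$ for any such field. Being the norm of a Gaussian vector, $N_i$ has tails at most $Ce^{-cr^2}$.

Set $\xi=\langle\Gamma\rangle_0$. By the mean value property, its variance is $\pi^{-2}$ times the logarithm of the conformal radius of $\Omega$ at $0$, plus a constant. That radius is $\sqrt{2R/\pi}\ge1/\sqrt2$, so
\be\label{eq:varxi}
\Var\xi=\frac{\log(1+R)}{2\pi^2}+O(1).
\ee
For an absolute constant $C_1$, fixed in Step 3, let
\[
Y=\max_i\big(|\langle\Gamma\rangle_i-\xi|+C_1N_i(\Gamma)-d_i\big).
\]
By (iii) and a union bound,
\be\label{eq:Y}
\PP(Y>r)\le C\sum_{j\ge0}\exp\Big(-\frac{c(r+j)^2}{\log(2+j)}\Big)\le C\exp\Big(-\frac{c\,r^2}{\log(2+r)}\Big).
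\ee

\smallskip\noindent\emph{Step 3: locating the level lines.}
Fix $k\in[b,t]$. Let $A$ be the union of those of $\eta_k,\eta_{k+1}$ that are defined. The event $\{H=k\}$ is determined by these lines. Write $u+\Gamma=U+\Gamma^A$ as in (L3), and put $w=U-u=\Gamma-\Gamma^A$.

Suppose that $A$ meets the core of chart $i$. Apply Lemma~\ref{lem:local} to $v=(U-k)\circ\psi_i$, set equal to $0$ on the curves, with $a=u_i+\langle w\rangle_i-k$. It gives $|a|\le C+C_1N_i(w)$, which fixes $C_1$. Therefore
\be\label{eq:key}
|k-u_i-\langle\Gamma\rangle_i|\le C+C_1N_i(\Gamma)+X_i,\qquad X_i=|\langle\Gamma^A\rangle_i|+C_1N_i(\Gamma^A).
\ee
By (i) and (ii), conditionally on the lines, $X_i$ has tails at most $Ce^{-cr^2}$.

We now work on the event $\{H=k\}$. If $k\le u_i$ for one of the two half-disc charts of the valley, then $k\le m+\xi+Y$ by the definition of $Y$. Otherwise $k>b$, so $\eta_k$ is defined and ends in $Z_1$. It cuts off the boundary arc around $B_1$ on which $u<k$. This arc contains exactly one endpoint of the valley, so $\eta_k$ crosses the valley. Let $i$ be the first valley chart whose core meets $A$; this index is determined by the lines. Then~\eqref{eq:key} gives
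\[
k\le m+\xi+Y+C+X_i .
\]
Conditioning on the lines, we obtain in both cases
\[
\PP(H=k,\ H-m-\xi-Y>C+r)\le Ce^{-cr^2}\,\PP(H=k).
\]
We sum over $k$ and use~\eqref{eq:Y} to get the upper tail in~\eqref{eq:tail}.

The lower tail is similar. On $\{H=k\}$, either $k\ge u_i\ge m+\xi-Y$ for a half-disc chart of the ridge, or $\eta_{k+1}$ is defined, ends in $Z_2$ and crosses the ridge. In the second case~\eqref{eq:key} gives $k\ge m+\xi-Y-C-X_i$ for a ridge chart $i$.

This proves~\eqref{eq:tail} with the variance~\eqref{eq:varxi}. Two centred Gaussian variables whose variances differ by $O(1)$ can be coupled so that their difference is Gaussian with variance $O(1)$. So the theorem holds when $m\in\Z+\frac12$.

\smallskip\noindent\emph{Step 4: general landscapes.}
For $0<s<1$, let $I_1(s)$ and $I_2(s)$ be disjoint boundary arcs around $T_1$ and $T_2$. Let their endpoints move continuously from $T_1,T_2$ at $s=0$ to $B_1,B_2$ at $s=1$. Let $u_{(s)}$ be $u$ plus the harmonic measure of $I_1(s)\cup I_2(s)$. This is a landscape with the same marked points, and $u\le u_{(s)}\le u+1$.

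Put $u_{(0)}=u$ and $u_{(1)}=u+1$. On a fixed curve from $B_1$ to $B_2$, the function $u_{(s)}$ depends continuously on $s\in[0,1)$ in the uniform norm. On a fixed curve from $T_1$ to $T_2$, the same is true for $s\in(0,1]$. The two variational formulae for $m$ now show that $m(u_{(s)})$ is continuous on $[0,1]$. Hence, if $m(u)\notin\Z+\frac12$, some $u^*=u_{(s)}$ with $0<s<1$ has $m(u^*)\in\Z+\frac12$.

In the correspondence of Proposition~\ref{prop:schur}, passing from $u$ to $u^*$ adds one parameter of each of the four types and leaves $x$ unchanged. When a single parameter $a$ is added to $\rho$, the weights $s_\lambda(\rho)s_{\nu/\lambda}(a)s_\nu(\tilde\rho)$ define a coupling of the old and new Schur measures. This is the Schur process of~\cite{OR}. Under it, $\nu/\lambda$ is a horizontal or vertical strip, so it has at most one box on each diagonal, and $h(x)$ changes by at most $1$. The same applies to $\tilde\rho$.

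By Theorem~\ref{thm:exact}, we can therefore couple $H(u)$ and $H(u^*)$ so that they differ by at most $4$. Also $|m(u)-m(u^*)|\le1$, and Lemma~\ref{lem:geom}(c) compares the variances. The theorem for $u$ follows from the theorem for $u^*$.\qed

\section{Equilibrium measures}\label{sec:eq}

\subsection{Arbitrary Schur measures}

\begin{thm}\label{thm:main}
For every Schur measure and every $x\in\Z$, the limit~\eqref{eq:hh} exists. It equals $m(u_x)$ if the measure is finite. If $S_x$ is non-constant, it has at most one critical point $z_c\in\HH$, and if there is one then $\hh(x)=u_x(z_c)$. We have
\be\label{eq:Rbound}
R(x)\le8\pi\min\big(\hh(x),\hh(x)+x\big).
\ee
Moreover, $h(x)$ can be coupled with a centred Gaussian variable $\xi$ of variance $V(x)=(2\pi^2)^{-1}\log(1+R(x))$ so that
\be\label{eq:main}
\PP\big(|h(x)-\hh(x)-\xi|>r\big)\le C\exp\Big(-\frac{c\,r^2}{\log(2+r)}\Big),\qquad r\ge0,
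\ee
where $C$ and $c$ are absolute constants.
\end{thm}

\begin{proof}
For a finite measure, the landscape of $h^{(L)}(Lx)$ is $Lu_x$. Theorems~\ref{thm:exact} and~\ref{thm:gauss} give
\be\label{eq:L}
|L^{-1}\EE h^{(L)}(Lx)-m(u_x)|\le C/L .
\ee
Hence $\hh(x)=m(u_x)$. The other claims follow from these two theorems and Lemma~\ref{lem:geom}.

In general, form $\rho_n$ by keeping the first $n$ of the $\alpha_i$ and of the $\beta_i$, and replacing $\theta$ by $n$ further $\alpha$-parameters equal to $\theta/n$. Define $\tilde\rho_n$ likewise. For large $n$ these give finite Schur measures, whose quantities we mark with an index $n$.

By the Cauchy identity, these measures converge to the given one, and $\EE_n r^{|\lambda|}$ is bounded for some $r>1$. The same holds after repeating the parameters $L$ times. Since $h(x)\le|x|+|\lambda|$, the expectation in~\eqref{eq:L} converges as $n\to\infty$ for each $L$. As~\eqref{eq:L} is uniform in $n$, the limit~\eqref{eq:hh} exists and equals $\lim_n\hh_n(x)$.

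The actions converge locally uniformly on $\HH$. If $S_x$ is non-constant and has a critical point, Hurwitz's theorem shows that it is unique, that $\hh(x)=u_x(z_c)$, and that $R_n(x)\to R(x)$.

Suppose that $S_x$ has no critical point in $\HH$. Then any critical points $z_n$ of the approximating actions leave every compact subset of $\HH$, and we must show that $R_n(x)\to0$. Put
\[
\Lambda_\rho(z)=\theta+\sum_i\frac{\alpha_i}{|1-\alpha_iz|^2}+\sum_i\frac{\beta_i}{|1+\beta_iz|^2}.
\]
Differentiating~\eqref{eq:action} gives
\[
\frac{\im(zS_x')}{\im z}=\Lambda_\rho(z)-\frac{\Lambda_{\tilde\rho}(1/z)}{|z|^{2}},\qquad
|(zS_x')'|\le\Lambda_\rho(z)+\frac{\Lambda_{\tilde\rho}(1/z)}{|z|^{2}} .
\]
Apply this to $\rho_n,\tilde\rho_n$ at $z_n$, where the two terms are equal. The first term is bounded away from the points $1/\alpha_i,-1/\beta_i,\infty$. The second is $O((1+|z|)^{-2})$ away from the points $\tilde\alpha_i,-\tilde\beta_i,0$. These two sets of points are separated on the sphere, uniformly in $n$. So the common value is at most $K(1+|z_n|)^{-2}$, with $K$ independent of $n$, and
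\[
R_n(x)\le\frac{2K\im z_n}{(1+|z_n|)^{2}}\longrightarrow0 .
\]

Thus $\hh_n(x)\to\hh(x)$ and $R_n(x)\to R(x)$ in all cases. Inequality~\eqref{eq:Rbound} passes to the limit, and any weak limit point of the couplings satisfies~\eqref{eq:main}.
\end{proof}

\begin{cor}\label{cor:mean}
For every Schur measure and every $x\in\Z$,
\be
|\EE h(x)-\hh(x)|\le C,\qquad\Big|\sqrt{\Var h(x)}-\sqrt{V(x)}\Big|\le C .
\ee
Along any sequence of Schur measures and sites, $h(x)$ is asymptotically normal after centring and scaling if and only if $R(x)\to\infty$.
\end{cor}

\begin{proof}
Everything except the necessity of $R(x)\to\infty$ is immediate from~\eqref{eq:main}. If $R(x)$ is bounded along a subsequence, then so is the variance. Being an integer, $h(x)$ then has an atom whose mass is bounded below, which rules out a normal limit.
\end{proof}

The number $\hh(0)$ is the side of the Durfee square of the equilibrium shape. It is the only feature of the measure that enters the next bound.

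\begin{cor}\label{cor:rigid}
For every Schur measure, with $n=2+\hh(0)$, and every $0<\varepsilon<1$,
\be
\PP\Big(\sup_{x\in\Z}|h(x)-\hh(x)|>\Big(\frac1\pi+\varepsilon\Big)\log n\Big)\le C_\varepsilon\,n^{-\varepsilon},
\ee
where $C_\varepsilon$ depends only on $\varepsilon$.
\end{cor}

\begin{proof}
For $x\ge0$, both $h$ and $\hh$ are nonnegative and nonincreasing. Divide these sites into at most $n$ intervals according to the integer part of $\hh(x)$. On the unbounded interval $\hh\le C$, by Corollary~\ref{cor:mean} and because $\EE h(x)\to0$. So, up to an additive constant, the supremum over $x\ge0$ is bounded by the maximum over the at most $2n$ endpoints of these intervals.

At each endpoint, \eqref{eq:Rbound} gives $V(x)\le(2\pi^2)^{-1}\log n+C$. Hence
\[
\PP\big(|\xi|>(1/\pi+\varepsilon/2)\log n\big)\le Cn^{-1-\pi\varepsilon}.
\]
By~\eqref{eq:main}, the error term exceeds $(\varepsilon/2)\log n-C$ with probability at most $C_\varepsilon n^{-2}$. A union bound completes the proof for $x\ge0$. For $x\le0$, apply the same argument to $h(x)+x$ and $\hh(x)+x$.
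\end{proof}

\subsection{Classical ensembles}\label{sec:classical}
Let $\tilde\rho$ consist of $N$ parameters $\tilde\alpha_i=1$. The points $X_i=\lambda_i+N-i$, $1\le i\le N$, then form~\cite{J1,J2}:
\begin{enumerate}
\item[(a)] the Charlier ensemble with parameter $\theta$, if $\rho=(0;0;\theta)$;
\item[(b)] the Meixner ensemble with parameters $q$ and integer $\gamma\ge1$, if $\rho$ consists of $N+\gamma-1$ parameters $\alpha_i=q$;
\item[(c)] the Krawtchouk ensemble with parameters $p$ and $K\ge N$, if $\rho$ consists of $K-N+1$ parameters $\beta_i=p/(1-p)$.
\end{enumerate}
Let $\nu$ be the equilibrium measure, that is, the limit of the mean distribution of the $X_i/N$ when $\theta/N$, $(\gamma-1)/N$ or $(K+1)/N$ is held at its given value. These measures are described explicitly by Ledoux~\cite{Led}; see also~\cite[Section 5]{CCO}.

\begin{cor}
In each of the three ensembles, for all $N$ and all values of the parameters,
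\be
\sup_{y\in\R}\Big|\frac1N\EE\,\#\{i:X_i\ge Ny\}-\nu[y,\infty)\Big|\le\frac CN .
\ee
\end{cor}

\begin{proof}
Repeating the parameters $L$ times replaces $N$ by $LN$ and preserves the stated ratios. So $\hh(j-N)=N\nu[j/N,\infty)$ for integers $j\ge0$, while $h(j-N)=\#\{i:X_i\ge j\}$. Apply Corollary~\ref{cor:mean}, and use that $\nu$ has density at most $1$ to pass to real $y$.
\end{proof}

\begin{rem}
The constant $1/\pi$ in Corollary~\ref{cor:rigid} cannot be lowered. In the Charlier ensemble $\hh(0)\le N$, and the rescaled particles converge to the GUE eigenvalues as $\theta\to\infty$~\cite{J2}. By Corollary~\ref{cor:mean}, a smaller constant would bound the deviation of the GUE counting function from its mean. But that deviation is asymptotic to $\pi^{-1}\log N$, by~\cite[Theorem 1.3]{CFLW} and~\cite{GT}.
\end{rem}

Because the constants are absolute, the estimates also pass to continuous limits. We give one example, which extends the Laguerre bound of~\cite{GT} to arbitrary covariance.

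\begin{cor}
Let $X$ be a $p\times n$ matrix with independent centred complex Gaussian columns of covariance $\Sigma>0$. Let $\nu$ be the Marchenko--Pastur law determined by the ratio $p/n$ and the spectral distribution of $\Sigma$. Then the mean spectral distribution of $XX^*/n$ is within $C/p$ of $\nu$ in Kolmogorov distance.
\end{cor}

\begin{proof}
Let $\sigma_1,\dots,\sigma_p$ be the eigenvalues of $\Sigma$. Take $\alpha_i=1-\delta/\sigma_i$, and $n$ parameters $\tilde\alpha_j=1$. As $\delta\to0$, the nonzero parts of $\delta\lambda$ converge in law to the nonzero eigenvalues of $XX^*$. Indeed, both this limit and the spectrum have the law of the Robinson--Schensted--Knuth shape of a matrix of independent exponential variables with mean $\sigma_i$ in row $i$~\cite{DW}.

Corollary~\ref{cor:mean} gives $|\EE h(x)-L^{-1}\EE h^{(L)}(Lx)|\le C$ for every $L$. Take $x=\lceil ny/\delta\rceil$ with $y>0$, and let $\delta\to0$. This compares the expected number of eigenvalues above $y$ with $L^{-1}$ times the same quantity for an $Lp\times Ln$ matrix with the $\sigma_i$ repeated $L$ times. As $L\to\infty$, the latter tends to $p\,\nu(y,\infty)$ by~\cite{Sil}.
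\end{proof}

\begin{rem}
Theorem~\ref{thm:exact} concerns one site at a time. We do not claim that a single field $\Gamma$ produces the joint law of the $h(x)$, and we do not know a representation of that joint law by level lines. The identity is proved only for finite Schur measures; the others are reached by approximation. Meixner ensembles with non-integer $\gamma$ are not covered by our argument.
\end{rem}

\begin{thebibliography}{99}
\bibitem{ASW} J. Aru, A. Sep\'ulveda and W. Werner, \emph{On bounded-type thin local sets of the two-dimensional Gaussian free field}, J. Inst. Math. Jussieu 18 (2019).
\bibitem{BKMM} J. Baik, T. Kriecherbauer, K. T.-R. McLaughlin and P. D. Miller, \emph{Discrete Orthogonal Polynomials}, Princeton University Press, 2007.
\bibitem{BS} L. V. Bogachev and Z. Su, \emph{Gaussian fluctuations of Young diagrams under the Plancherel measure}, Proc. R. Soc. A 463 (2007).
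\bibitem{BGG} G. Borot, V. Gorin and A. Guionnet, \emph{Macroscopic asymptotics in discrete beta-ensembles and random tilings}, arXiv:2601.16377.
\bibitem{CFLW} T. Claeys, B. Fahs, G. Lambert and C. Webb, \emph{How much can the eigenvalues of a random Hermitian matrix fluctuate?}, Duke Math. J. 170 (2021).
\bibitem{CCO} P. Cohen, F. D. Cunden and N. O'Connell, \emph{Moments of discrete orthogonal polynomial ensembles}, Electron. J. Probab. 25 (2020).
\bibitem{DW} A. B. Dieker and J. Warren, \emph{On the largest-eigenvalue process for generalized Wishart random matrices}, ALEA 6 (2009).
\bibitem{GP} V. Gorin and L. Petrov, \emph{Universality of local statistics for noncolliding random walks}, Ann. Probab. 47 (2019).
\bibitem{GT} F. G\"otze and A. Tikhomirov, \emph{The rate of convergence for spectra of GUE and LUE matrix ensembles}, Cent. Eur. J. Math. 3 (2005).
\bibitem{Gus} J. Gustavsson, \emph{Gaussian fluctuations of eigenvalues in the GUE}, Ann. Inst. H. Poincar\'e Probab. Statist. 41 (2005).
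\bibitem{Huang} J. Huang, \emph{Height fluctuation for lozenge tilings of polygons}, arXiv:2609.04789.
\bibitem{J1} K. Johansson, \emph{Shape fluctuations and random matrices}, Comm. Math. Phys. 209 (2000).
\bibitem{J2} K. Johansson, \emph{Discrete orthogonal polynomial ensembles and the Plancherel measure}, Ann. of Math. 153 (2001).
\bibitem{KPS} A. Karrila, E. Peltola and L. Schoug, \emph{Level lines of the Gaussian free field and $c=1$ degenerate conformal blocks}, arXiv:2606.22228.
\bibitem{KW} R. W. Kenyon and D. B. Wilson, \emph{Boundary partitions in trees and dimers}, Trans. Amer. Math. Soc. 363 (2011).
\bibitem{Law} G. F. Lawler, \emph{Conformally Invariant Processes in the Plane}, American Mathematical Society, 2005.
\bibitem{Led} M. Ledoux, \emph{Differential operators and spectral distributions of invariant ensembles from the classical orthogonal polynomials. The discrete case}, Electron. J. Probab. 10 (2005).
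\bibitem{LW} M. Liu and H. Wu, \emph{Scaling limits of crossing probabilities in metric graph GFF}, Electron. J. Probab. 26 (2021).
\bibitem{Ok} A. Okounkov, \emph{Infinite wedge and random partitions}, Selecta Math. 7 (2001).
\bibitem{OR} A. Okounkov and N. Reshetikhin, \emph{Correlation function of Schur process with application to local geometry of a random 3-dimensional Young diagram}, J. Amer. Math. Soc. 16 (2003).
\bibitem{PW} E. Peltola and H. Wu, \emph{Global and local multiple SLEs for $\kappa\le4$ and connection probabilities for level lines of GFF}, Comm. Math. Phys. 366 (2019).
\bibitem{SS} O. Schramm and S. Sheffield, \emph{A contour line of the continuum Gaussian free field}, Probab. Theory Related Fields 157 (2013).
\bibitem{Sil} J. W. Silverstein, \emph{Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices}, J. Multivariate Anal. 55 (1995).
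\bibitem{WW} M. Wang and H. Wu, \emph{Level lines of Gaussian free field I: zero-boundary GFF}, Stochastic Process. Appl. 127 (2017).
\end{thebibliography}

\end{document}
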